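# A Short Proof of the Three-Region Theorem for Living-Donor and Cadaveric Livers

Claude

*Autonomous unpublished manuscript*

A patient who has a living donor and a place on the liver waiting list can accept a cadaveric offer, use her donor, or wait. Alagoz, Maillart, Schaefer, and Roberts modeled this choice as a Markov decision process and gave conditions for an at-most-three-region (AM3R) policy to be optimal. The conditions are positive monotone rewards, increasing-failure-rate health transitions, and three inequalities on offers, deterioration, and mortality. We give a short, self-contained proof under these conditions, with each offer drawn according to the patient's health in the period of the offer. A single induction shows that the value of waiting falls by at least a certain factor from each health state to the next. By hypothesis, transplant rewards fall by at most that factor, and the theorem follows. An example shows that the timing convention is needed: the statement is false if offers depend instead on the previous period's health.

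*Key words:* Markov decision processes; optimal stopping; control-limit policy; continuation value; organ transplantation

## 1. Introduction

A liver transplant candidate with a willing living donor has two sources of organs. The living donor is always available, but the operation puts a healthy person at risk. Cadaveric livers arrive at random and vary in quality, and the patient may deteriorate or die while she waits for a good one.

Alagoz et al. (2007a) ask how she should choose. Their main result, Theorem 3, gives conditions under which an optimal policy has at most three regions. For each offer, the patient waits exactly when she is healthy enough. In each health state, she accepts a cadaveric liver exactly when it is good enough. This paper gives a simpler proof of that result.

Structural results for an individual patient's decision include those of David and Yechiali (1985) and the living-donor-only and cadaveric-only control-limit theorems of Alagoz et al. (2004, 2007b). Later studies vary the model. Kaufman et al. (2017) allow ambiguous transition probabilities, and Batun et al. (2018) allow risk sensitivity. Ren et al. (2022) obtain control limits for possibly incompatible kidneys. Their model has no living-donor option, and they assume that offers do not become more likely as health declines. The three-region theorem makes no such assumption.

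The closest work, and the only proof of the three-region theorem known to us, is the original one. It uses two monotonicity results for the value function and a separate liver-based control-limit theorem. It then argues by contradiction, with one case for each type of donor. The two monotonicity results and the two cases are referred to the proofs of four theorems in Alagoz (2004), namely Theorems 6.1, 6.2, 5.3, and 6.4.

We replace these steps by one inequality for the value of waiting. The inequality involves neither the current offer nor the optimal action, so both donor types are handled together and no contradiction is needed. It also carries its own induction, so monotonicity of the value function need not be established first. Health-dependent offers are handled by a one-line factorization.

Several ingredients are borrowed. Iterating on the continuation value is the approach of Jovanovic (1982), developed in general by Ma and Stachurski (2017). Writing the value of an offer as a fallback plus an expected excess is standard in job search (McCall 1970). Summation by parts is the usual tool for stochastically ordered transitions (Derman 1963, Puterman 1994, §4.7). The idea of weighing the added risk of death against the relative loss in transplant reward belongs to Alagoz et al. (2004, 2007a, b). Our contribution is the shorter argument, together with an example that settles how the timing of offers must be read.

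Section 2 sets up the model, and §3 states the results. The example is in §4, and §5 concludes. The appendix contains the proofs.

## 2. Model Formulation

In each period, a living patient observes her health and the current offer. She then takes the cadaveric liver ($T_C$), takes the living-donor liver ($T_{LD}$), or waits ($W$). Transplantation or death ends the process. A policy is optimal if it maximizes the expected total discounted reward from every initial state. We shorten the notation of Alagoz et al. (2007a) as follows.

- $\lambda\in[0,1]$: discount factor.
- $h\in\{1,\dots,H\}$: health, from best to worst. State $H+1$ is death, where all rewards and values are zero.
- $l\in\{1,\dots,L\}$: cadaveric liver type, from best to worst. Type $L+1$ means no offer.
- $r(h,l)$: reward for $T_C$, with $r(h,L+1)=0$. This is their $r(h,l,T_C)$.
- $d(h)$: reward for $T_{LD}$, net of the disutility of using the donor. This is their $r'(h,l_{LD},T_{LD})$.
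- $w(h)$: one-period reward for waiting. This is their $r(h,W)$.
- $g(h,l)=\max\{r(h,l),d(h)\}$: best available transplant reward.
- $\mathcal H(k\mid h)$: probability that a waiting patient moves from health $h$ to health $k$.
- $\mathcal L(l\mid h)$: probability that a patient in health $h$ is offered type $l$.

A patient who waits in health $h$ moves to state $(k,l)$ with probability

$$\mathcal P(k,l\mid h)=\mathcal H(k\mid h)\,\mathcal L(l\mid k).\tag{1}$$

This is also the timing in Ren et al. (2022). The verbal definition of $\mathcal L$ in Alagoz et al. (2007a) conditions on the previous period's health. Taken literally, it would put $\mathcal L(l\mid h)$ in (1). We show in §4 that their theorem is false under that reading, so we use (1).

Let $V$ be the optimal value function, and let $c(h)$ be the value of waiting once and then acting optimally. The optimality equations are

$$V(h,l)=\max\{g(h,l),c(h)\},\qquad c(h)=w(h)+\lambda\sum_{k=1}^{H}\sum_{l=1}^{L+1}\mathcal P(k,l\mid h)V(k,l).\tag{2}$$

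We use two general facts of dynamic programming. Value iteration started from $g$ converges to $V$, which satisfies (2). A stationary policy that always takes a maximizing action in (2) is optimal. For $\lambda<1$, these hold in every finite Markov decision process (Puterman 1994, Chapter 6). For $\lambda=1$, where values may be infinite, we verify them at the end of the appendix.

## 3. Structural Properties

The following assumptions of Alagoz et al. (2007a) are in force throughout, for $h\le H$ and $l\le L$.

**Assumption 1.** The cadaveric reward $r(h,l)$ is positive and nonincreasing in each argument.

**Assumption 2.** The waiting reward $w(h)$ is positive and nonincreasing.

**Assumption 3.** The net living-donor reward $d(h)$ is positive and nonincreasing.

**Definition 1** (Barlow and Proschan 1965). The matrix $\mathcal H$ has *increasing failure rate* (IFR) if $\sum_{k=j}^{H+1}\mathcal H(k\mid h)$ is nondecreasing in $h$ for every $j$.

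**Definition 2** (Alagoz et al. 2007a). A stationary policy is *at-most-three-region* (AM3R) if it has both of the following properties.

(a) For each $l$, there is $j(l)\in\{0,\dots,H\}$ such that the policy waits exactly when $h\le j(l)$.

(b) For each $h$, there is $i(h)\in\{0,\dots,L\}$ such that the policy chooses $T_C$ exactly when $l\le i(h)$. It chooses a single action, $W$ or $T_{LD}$, for all $l>i(h)$.

Denote the added risk of death between adjacent health states by

$$\delta_h=\mathcal H(H+1\mid h+1)-\mathcal H(H+1\mid h).$$

If $\mathcal H$ is IFR, then $\delta_h\ge0$. The next three conditions are those of Alagoz et al. (2007a), with the same numbers, written as weak inequalities with denominators cleared. For $h=1,\dots,H-1$ and $l=1,\dots,L$,

$$\mathcal L(l\mid h+1)\,r(h+1,l)\le \mathcal L(l\mid h)\,r(h,l),\tag{3}$$

$$\sum_{k=j}^{H}\mathcal H(k\mid h)\le\sum_{k=j}^{H}\mathcal H(k\mid h+1),\qquad j=h+1,\dots,H,\tag{4}$$

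$$r(h,l)\le(1+\lambda\delta_h)\,r(h+1,l),\qquad d(h)\le(1+\lambda\delta_h)\,d(h+1).\tag{5}$$

Condition (3) lets a sicker patient receive more offers, provided that probability times reward does not rise. Condition (4) makes her at least as likely to be alive but seriously ill in the next period. Condition (5) limits how fast transplant rewards fall. The key observation is that the value of waiting obeys the reverse inequality.

**Proposition 1.** *If $\mathcal H$ is IFR and (3) and (4) hold, then*

$$c(h)\ge(1+\lambda\delta_h)\,c(h+1),\qquad h=1,\dots,H-1.\tag{6}$$

Together, (5) and (6) say that waiting loses value, in relative terms, at least as fast as transplantation does. This gives the main result.

**Theorem 1** (Alagoz et al. 2007a, Theorem 3). *In the model of §2, under Assumptions 1–3, suppose that $\mathcal H$ is IFR and that (3), (4), and (5) hold. Then some optimal policy is AM3R.*

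The proof gives slightly more. For $h<H$ and $j\le H$, set

$$D_h(j)=\sum_{k=1}^{j}\bigl[\mathcal H(k\mid h)-\mathcal H(k\mid h+1)\bigr],\qquad \varepsilon_h=\min_{h<j\le H}D_h(j).$$

**Corollary 1.** *Suppose that $\mathcal H$ is IFR and (3) holds, but not necessarily (4). Then $V$ is nonincreasing in both arguments. If, in addition, (5) holds with $\varepsilon_h$ in place of $\delta_h$, then some optimal policy is AM3R.*

The first assertion recovers the monotonicity results on which the original proof relies. The second contains Theorem 1, because (4) implies $\varepsilon_h=\delta_h$.

## 4. A Numerical Example

In this section only, replace (1) by the lagged rule $\mathcal P(k,l\mid h)=\mathcal H(k\mid h)\mathcal L(l\mid h)$. Take $H=3$, $L=2$, $\lambda=0.99$, and $w(h)=d(h)=1$ for $h\le3$. Table 1 gives the remaining data.

**Table 1. An instance with no optimal AM3R policy under lagged offers**

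| $h$ | $\mathcal H(\cdot\mid h)$ | $\mathcal L(\cdot\mid h)$ | $r(h,1)$ | $r(h,2)$ |
|---|---|---|---|---|
| 1 | (0.1, 0.1, 0.8, 0) | (0.90, 0.01, 0.09) | 1090 | 940 |
| 2 | (0, 0.1, 0.8, 0.1) | (0.98, 0.01, 0.01) | 1000 | 870 |
| 3 | (0, 0, 0.8, 0.2) | (0, 0, 1) | 1000 | 870 |

Assumptions 1–3 hold, $\mathcal H$ is IFR, and (4) holds with equality. The products in (3) are $981>980>0$ for $l=1$ and $9.4>8.7>0$ for $l=2$. Adjacent reward ratios are at most $1.09$, while $1+\lambda\delta_h=1.099$, so (5) holds.

No transplant reward exceeds $1090$, and $1+0.99\cdot1090<1090$, so $V\le1090$. A patient who waits in health 3 receives no further offers, so $c(3)=1/(1-0.99\cdot0.8)<5$. Hence $V(3,1)=1000$, $V(3,2)=870$, and $V(3,3)<5$. By (2),

$$c(1)\le1+0.99\bigl[0.2\cdot1090+0.8\,(0.9\cdot1000+0.01\cdot870+0.09\cdot5)\bigr]<937<r(1,2).$$

Counting only survival followed by an offer of type 1 gives

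$$c(2)\ge0.99\cdot0.9\cdot0.98\cdot1000>873>g(2,2).$$

When offered a liver of type 2, the patient must therefore accept in health 1 and wait in health 2. No optimal policy satisfies Definition 2(a).

## 5. Conclusions and Future Work

Under the conditions of Alagoz et al. (2007a) and the timing (1), the three-region theorem reduces to one comparison. From health $h$ to health $h+1$, the value of waiting falls by a factor of at least $1+\lambda\delta_h$, and the best transplant reward falls by at most that factor.

Those authors found AM3R policies in all 240 of their clinical instances, although the sufficient conditions were not strictly met. Our bound discards the decline in $w$ and several other nonnegative terms. It would be useful to know whether keeping them yields conditions that clinical data satisfy.

## Appendix. Proofs of the Results

**Proof of Proposition 1.** Value iteration gives $c_n\to c$, where $c_0=0$ and

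$$u_n(h)=\sum_{l=1}^{L+1}\mathcal L(l\mid h)\max\{g(h,l),c_n(h)\},\qquad c_{n+1}(h)=w(h)+\lambda\sum_{k=1}^{H}\mathcal H(k\mid h)\,u_n(k).$$

Note that $u_n\ge c_n\ge0$, and put $u_n(H+1)=0$. We show that if $c_n$ is nonincreasing, then

$$c_{n+1}(h)\ge c_{n+1}(h+1)+\lambda\delta_h\,c_n(h+1)\qquad\text{for all }h<H.\tag{7}$$

This makes $c_{n+1}$ nonincreasing as well. Hence (7) holds for every $n$ by induction, and (6) follows in the limit.

Let $h<H$, and put $m=\max\{d(h+1),c_n(h+1)\}>0$. Write $x^+=\max\{x,0\}$. Since $d$ and $c_n$ are nonincreasing, for $k\in\{h,h+1\}$ we have

$$u_n(k)\ge\sum_{l=1}^{L+1}\mathcal L(l\mid k)\max\{r(k,l),m\}=m+\sum_{l=1}^{L}\bigl[\mathcal L(l\mid k)\,r(k,l)\bigr]\Bigl(1-\frac{m}{r(k,l)}\Bigr)^{+},$$

with equality for $k=h+1$. In each summand on the right, both factors are nonnegative and are at least as large at $k=h$ as at $k=h+1$. For the first factor this is (3), and for the second it follows from Assumption 1. Thus $u_n(1)\ge\dots\ge u_n(H)\ge0=u_n(H+1)$.

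Because the rows of $\mathcal H$ sum to one,

$$D_h(j)=\delta_h+\sum_{k=j+1}^{H}\bigl[\mathcal H(k\mid h+1)-\mathcal H(k\mid h)\bigr].$$

This is nonnegative for every $j$ by IFR, and it is at least $\delta_h$ for $j>h$ by (4). Assumption 2 and summation by parts now give

$$c_{n+1}(h)-c_{n+1}(h+1)\ge\lambda\sum_{j=1}^{H}D_h(j)\bigl[u_n(j)-u_n(j+1)\bigr]\ge\lambda\delta_h\,u_n(h+1).$$

The last step drops the terms with $j\le h$ and telescopes the rest. Since $u_n\ge c_n$, this proves (7). ∎

**Proof of Theorem 1.** Choose $T_C$ if $r(h,l)\ge\max\{d(h),c(h)\}$. Otherwise, choose $T_{LD}$ if $d(h)\ge c(h)$, and $W$ if not. This policy attains the maximum in (2), so it is optimal.

It satisfies Definition 2(b) because $r(h,l)$ is nonincreasing in $l$, $r(h,L+1)=0<d(h)$, and the choice between $T_{LD}$ and $W$ does not involve $l$.

The policy waits exactly when $c(h)>g(h,l)$. If it waits at $(h+1,l)$, where $h<H$, then (6) and (5) give

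$$c(h)\ge(1+\lambda\delta_h)\,c(h+1)>(1+\lambda\delta_h)\,g(h+1,l)\ge g(h,l).$$

So it also waits at $(h,l)$, which proves Definition 2(a). ∎

**Proof of Corollary 1.** Condition (4) and the definition of $\delta_h$ were used only to obtain $0\le\delta_h\le D_h(j)$ for $j>h$. Under IFR, $\varepsilon_h$ satisfies these inequalities by definition, so both proofs apply with $\varepsilon_h$ in place of $\delta_h$. In particular, $c$ is nonincreasing, and hence $V=\max\{g,c\}$ is nonincreasing in both arguments. ∎

**The dynamic programming facts for $\lambda=1$.** Values lie in $[0,\infty]$, with $0\cdot\infty=0$. By backward induction, $V_n=\max\{g,c_n\}$ is the optimal value among policies that wait at most $n$ times. Thus $V_n\le V_{n+1}\le V$. Rewards are nonnegative, so $V_n$ is at least the expected reward of any policy in its first $n$ periods. Monotone convergence gives $V_n\uparrow V$, and hence $c_n\uparrow c$ and (2).

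Let $\pi$ be a stationary policy attaining the maximum in (2). Since $w\ge w(H)>0$, a policy that waits alive forever with positive probability has infinite expected reward.

Suppose first that $V(h,l)<\infty$. Then $\pi$ terminates almost surely from $(h,l)$, and by (2) it visits only states of finite value. Iterating (2) writes $V(h,l)$ as the expected reward of $\pi$ in the first $n$ periods plus a remainder. The remainder is at most the largest finite value of $V$ times the probability of not having terminated. It tends to zero, so $\pi$ attains $V(h,l)$.

Suppose instead that $V(h,l)=\infty$. Then $h$ lies in $I=\{k\le H:c(k)=\infty\}$, and $\pi$ waits throughout $I$. If the finite health chain started at $h$ left $I$ almost surely, its exit time $\tau$ would have finite mean. Every policy would then earn at most $w(1)\,\mathbb E\tau+K<\infty$, where $K$ bounds all transplant rewards and all finite values of $V$. This is impossible, so the chain stays in $I$ forever with positive probability, and $\pi$ has infinite expected reward. ∎
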